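# When Is the Tree-Wise Robustness Bound Tight? An Amenability Dichotomy for Boosted Trees on Bounded-Degree Feature Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Provably robust boosting certifies an ensemble against $l_\infty$-attacks by adding up the worst cases of its trees. We ask how much robustness this bound gives away when the ensemble may be retrained to suit it. We answer this question, in the worst case over data distributions, for ensembles whose trees are local in a feature graph of bounded degree. If the family of graphs is amenable, as pixel grids are, trees on boundedly many features certify the true robust margin at the full radius, up to any fixed fraction of the ensemble's weight. In every other family there are local ensembles of depth six with normalized margin $\Omega(\epsilon)$ at radius $1/5$, on data where the tree-wise training objective at radius $\epsilon$ is minimized by the zero ensemble. This holds for any prescribed bound on the depth of the retrained trees, and on expanders up to a depth linear in the dimension for fixed $\epsilon$. The resulting loss in radius, inversely proportional to the margin, is optimal up to a constant.

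## 1 Introduction

Deciding whether a tree ensemble is robust at a point is NP-hard [2]. Andriushchenko and Hein [1] avoid this problem by attacking each tree separately. The sum of the results is a lower bound on the robust margin, it is cheap to compute, and it can be optimized by boosting. For the models trained in this way, they found the certified error to be very close to the true robust error. The approach was later extended to other norms [4], and a related verifier attacks groups of trees jointly [3]. Another line of work restricts the thresholds so that exact verification becomes tractable [5, 6].

It is easy to write down an ensemble for which the tree-wise bound is loose: two trees that cancel suffice. Such examples say little about training, which can choose another ensemble. The relevant question concerns the data. *If some shallow ensemble is robust, is there also an ensemble, possibly larger and deeper, that the tree-wise bound certifies at a comparable radius?*

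This is also a basic question about boosting. Without an adversary, an ensemble with a positive margin contains a weak learner for every distribution on the data [11]. A positive tree-wise bound requires the robust counterpart: a single tree that beats guessing against its own worst-case attack.

The closest results do not settle it. Moshkovitz et al. [7] obtain robust stump ensembles for linearly separable data. They also prove an exponential lower bound for trees on separated data, but their example is parity, which no shallow ensemble fits even without an attack. Awasthi et al. [8] measure the cost of efficient robust learning by the loss in radius, as we do, for polynomial classifiers of degree at most two. The barriers of [9, 10] concern relaxations of neural networks.

**Contributions.** We consider ensembles in which every tree uses features that are close in a graph of bounded degree, and we prove a dichotomy (Theorem 1).

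- On amenable families of graphs, the tree-wise bound loses an arbitrarily small amount of normalized margin and nothing in radius. The retrained trees use a number of features independent of the dimension.
- On every non-amenable family, there are data on which it loses a factor $\Omega(1/\gamma)$ in radius, where $\gamma$ is the normalized margin. No fixed bound on the depth helps, whatever the number of trees and whether or not they are local. Random rounding shows that this factor is optimal.

On expanders the second statement holds up to depth $\Omega(\epsilon^2d/\log(1/\epsilon))$ in dimension $d$. There, $O(d)$ trees of depth six have zero robust error at radius $1/5$, while every single tree up to that depth has robust error at least $1/2$ at radius $\epsilon$. Thus a robust margin does not imply robust weak learnability, even with exponentially large weak learners.

The lower bound is the main contribution. The upper bounds use known tools, namely weighted separators [13, 14] and shifted grids [15]. The lower bound is inspired by the characterization of non-amenability through bounded flows [16]. It uses the closure method of proof complexity [17] and a duality argument from [20]. Our extraction of a sparse expanding structure from a graph is in the spirit of [18].

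## 2 Tree-Wise Certification and Feature Graphs

We first fix the notation and then state the dichotomy.

**Ensembles.** Inputs lie in $[0,1]^d$ and labels in $\{-1,1\}$. An ensemble is a finite sum $F=\sum_t f_t$ of trees with coordinate-aligned splits and real leaf values. Its weight is $\|F\|=\sum_t\|f_t\|_\infty$. The *order* of a tree is the largest number of distinct features on a path from the root to a leaf, so it is at most the depth. The order or depth of an ensemble is the maximum over its trees.

**Robust margins.** Let $B(x,\epsilon)=\{z\in[0,1]^d:\|z-x\|_\infty\le\epsilon\}$. The robust margin and the tree-wise bound of [1] are
$$M_\epsilon(F;x,y)=\min_{z\in B(x,\epsilon)}yF(z),\qquad \tilde M_\epsilon(F;x,y)=\sum_t\min_{z\in B(x,\epsilon)}yf_t(z).$$
Always $\tilde M_\epsilon\le M_\epsilon$. The robust error is $\Pr[M_\epsilon\le0]$. Tree-wise training minimizes $\mathbb E\,L(\tilde M_\epsilon(F;x,y))$ for a convex nonincreasing loss $L$.

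**Feature graphs.** Let $H$ be a graph on the $d$ features. An ensemble is *$\rho$-local* if, for each tree, all its features lie in one ball of radius $\rho$ in $H$.

A nonempty graph is *$(k,h)$-expanding* if every set $S$ of at most $k$ vertices has at least $h|S|$ edges leaving it. A family of finite graphs is *amenable* if for every $h>0$ there is a $k$ such that no induced subgraph of a member is $(k,h)$-expanding. This is uniform local amenability [12, 13]. Grids of fixed dimension and planar graphs of bounded degree are amenable. Expanders and 3-regular graphs of growing girth are not.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal H$ be a family of finite graphs of uniformly bounded degree.*

*(a) If $\mathcal H$ is amenable, then for all $\rho$ and $\eta>0$ there is a $K$ such that every $\rho$-local ensemble $F$ on a graph in $\mathcal H$ admits an ensemble $F'$ of order at most $K$ with*
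$$\tilde M_\epsilon(F';x,y)\ge M_\epsilon(F;x,y)-\eta\|F\|\qquad\text{for all }x,y,\epsilon.$$

*(b) If $\mathcal H$ is not amenable, there is a $\rho$ for which the following holds. For all $\epsilon\in(0,1/5]$ and $K$, there are a graph in $\mathcal H$, a $\rho$-local ensemble $F$ of depth at most six with $\|F\|\le1$, and a data distribution such that*
$$M_{1/5}(F;x,y)\ge c_0\epsilon\ \text{ on the whole support},$$
*while $\mathbb E\,\tilde M_\epsilon(F';x,y)\le0$ for every ensemble $F'$ of order at most $K$.*

Part (a) follows from Theorem 2 and part (b) from Theorem 3.

## 3 Certifiable Retraining of Boosted Decision Trees

We give two simple ways to rewrite an ensemble. The first needs an amenable graph, and the second works for every ensemble.

### 3.1 Certification at the Full Radius for Amenable Graphs

The following lemma is essentially contained in [13, 14]. All lemmas are proved in the appendices.

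**Lemma 1.** *For all $D\ge1$ and $\alpha\in(0,1)$ there is an $h>0$ with the following property. Let $H$ have degree at most $D$ and no $(k,h)$-expanding induced subgraph. Then, for any nonnegative vertex weights, one can delete at most an $\alpha$-fraction of the weight so that all remaining components have at most $k$ vertices.*

**Theorem 2.** *For all $D\ge1$, $\rho$ and $\eta\in(0,1)$ there is an $h>0$ with the following property. Let $H$ have degree at most $D$ and no $(k,h)$-expanding induced subgraph. Then every $\rho$-local ensemble $F$ admits an ensemble $F'$ whose trees use at most $k$ features each, such that for all $x,y,\epsilon$,*
$$\tilde M_\epsilon(F';x,y)=M_\epsilon(F';x,y)\ge M_\epsilon(F;x,y)-\eta\|F\|.$$

*Proof.* For each tree, fix a ball of radius $\rho$ containing its features. Weight each vertex by the sum of $\|f_t\|_\infty$ over the trees whose ball contains it. The total weight is at most $(D+1)^\rho\|F\|$. Apply Lemma 1 with $\alpha=\eta(D+1)^{-\rho}$, and drop every tree whose ball contains a deleted vertex. This changes $F$ by at most $\eta\|F\|$ at every point.

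Balls are connected, so each remaining tree lies in one component. Merge the trees of each component into a single tree. The merged trees use disjoint sets of features, hence their worst cases can be attained simultaneously. $\square$

If each feature has at most $Q$ thresholds, the merged trees can be taken to have depth at most $k\lceil\log_2(Q+1)\rceil$.

### 3.2 Certification at a Smaller Radius for Arbitrary Ensembles

Fix an integer $R\ge2$ and draw independent uniform shifts $s_i\in\{0,\epsilon,\dots,(R-1)\epsilon\}$. Let $\pi_s$ round coordinate $i$ down to the lattice $s_i+R\epsilon\mathbb Z$, replacing negative results by zero. Then $F\circ\pi_s$ is the ensemble $F$ with moved thresholds.

**Proposition 1.** *Let $F$ have order at most $l$, and put $r=(R+1)\epsilon$.*

*(a) The ensemble $F'=\mathbb E_s[F\circ\pi_s]$ has order at most $l$ and satisfies*
$$\tilde M_\epsilon(F';x,y)\ge M_r(F;x,y)-4l\|F\|/R.$$

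*(b) For every $s$ we have $M_\epsilon(F\circ\pi_s;x,y)\ge M_r(F;x,y)$. Suppose that each feature shares a tree with at most $\Delta\ge1$ other features, and that $R\ge8e\Delta$. Then, for each fixed $(x,y)$, the left side can be computed exactly in polynomial time in expectation over $s$.*

*Proof.* The map $\pi_s$ sends $B(x,\epsilon)$ into $B(x,r)$, which gives the inequality in (b). Call feature $i$ *open* if its lattice meets $(x_i-\epsilon,x_i+\epsilon]$. Features are open independently with probability $2/R$. On $B(x,\epsilon)$, an open feature has at most two rounded values and any other feature has one.

For (a), follow the path of $\pi_s(x)$ in $f_t$, revealing $s_i$ when feature $i$ first occurs. The path meets an open feature with probability at most $2l/R$. If it meets none, $f_t\circ\pi_s$ is constant on $B(x,\epsilon)$. Hence $\tilde M_\epsilon(F';x,y)\ge\mathbb E_s\,yF(\pi_s(x))-4l\|F\|/R$.

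For (b), join two open features if they share a tree, and minimize over each component by enumeration. There are at most $d(e\Delta)^j$ connected sets of $j$ features. So the expected number of enumerated assignments is at most $d\sum_{j\ge1}(4e\Delta/R)^j\le d$. $\square$

By (a), a margin $\gamma\|F\|$ at radius $r$ always yields a positive tree-wise bound at radius $\Omega(\gamma r/l)$. This matches Theorem 1(b). By (b), exact verification of local ensembles of bounded degree costs only a constant factor in radius. The loss in Theorem 1(b) is therefore caused by attacking the trees separately, and not by the hardness of verification.

## 4 Limits of Tree-Wise Certification on Non-Amenable Graphs

**Theorem 3.** *There is an absolute constant $c_0>0$, and for all $D$ and $h>0$ there are $\rho$ and $c>0$, with the following property. Let $H$ have degree at most $D$ and contain a $(k,h)$-expanding induced subgraph. Let $\epsilon\in(0,1/5]$ and*
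$$K=\left\lfloor \frac{c\,\epsilon^2k}{\ln(1/\epsilon)}\right\rfloor.$$
*Then there are a finitely supported distribution with equally likely labels, and a $\rho$-local ensemble $F$ of $O(d)$ trees of depth at most six with $\|F\|\le1$, such that:*

1. *$M_{1/5}(F;x,y)\ge c_0\epsilon$ on the whole support.*
2. *For every tree of order at most $K$ there is an attack $z(x,y)\in B(x,\epsilon)$ such that the leaf reached by $z(x,y)$ is independent of $y$.*

We hide the label as a small offset in an overdetermined linear system. The ensemble measures the inconsistency of the whole system, which perturbations cannot change. A single tree sees only a subsystem, and there the adversary can absorb the offset by a small shift of the variables.

For $K=0$ a single stump on a binary feature proves the theorem. We therefore assume $K\ge1$. By choosing $c$ small, we may then assume that $k$ exceeds any constant depending on $D$ and $h$.

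### 4.1 A Locally Solvable Linear System

The first step turns weak expansion of $H$ into a strongly expanding system of local equations.

**Lemma 2.** *For all $D$ and $h>0$ there are $\rho$ and $c_1>0$ with the following property. Let $H$ be as in Theorem 3, with $k\ge1/c_1$. Then there are $n\ge c_1k$ disjoint groups of 126 features, called sites, and $m\ge3n$ checks. Each check $e$ has a home site and a set $N(e)$ of 16 sites, and each site is home to at most four checks. Moreover:*

*(a) For each $e$, the features of its home site and of $N(e)$ lie in one ball of radius $\rho$.*

*(b) $|N(S)|\ge14|S|$ for every set $S$ of at most $c_1k$ checks, where $N(S)=\bigcup_{e\in S}N(e)$.*

*(c) $\sum_i\deg(i)^2\le10^4n$, where $\deg(i)=|\{e:i\in N(e)\}|$.*

Let $w$ be a vertex of the polytope of all vectors in $[-1,1]^m$ that satisfy
$$\sum_{e:\,i\in N(e)}w_e=0\qquad\text{for every site }i.\tag{1}$$
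At least $m-n$ coordinates of $w$ equal $\pm1$, so $\|w\|_1\ge2n$. Put $b_e=\operatorname{sign}(w_e)$ and consider the equations
$$\sum_{i\in N(e)}\delta_i=b_e.\tag{2}$$
They have no common solution, since their $w$-weighted sum reads $0=\|w\|_1$. Nevertheless, many of them can be solved on demand with bounded values.

**Lemma 3.** *Let $K\le c_1k/16$. There is a deterministic procedure that receives up to $K$ requests one at a time, each naming a site or a check. It maintains a partial assignment $\delta_i\in\{-1,0,1\}$ on at most $112K$ sites and never revises a value. After a site is requested, it is assigned. After a check $e$ is requested, all of $N(e)$ is assigned and (2) holds for $e$.*

### 4.2 The Data and the Robust Ensemble

**Encoding.** Let $q$ be the least odd integer that is at least $51/\epsilon$. Then $255\le q\le52/\epsilon$. We store a residue $u\in\mathbb Z_q$ in two features as
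$$\iota(u)=\tfrac12\big(1+\cos(2\pi u/q),\ 1+\sin(2\pi u/q)\big).$$
Changing $u$ by one moves each feature by at most $\pi/q$.

Write $\langle v\rangle$ for the representative of $v\in\mathbb R/\mathbb Z$ in $[-\frac12,\frac12)$. Let $\theta(u)$ be the point of $\{0,\frac12\}$ nearest to $u/q$ in $\mathbb R/\mathbb Z$. There are no ties because $q$ is odd. The rounding error $\xi(u)=\langle\theta(u)-u/q\rangle$ satisfies $|\xi(u)|\le\frac14$ and $\xi(-u)=-\xi(u)$.

For each check list $N(e)=\{i_1,\dots,i_{16}\}$, and for $a\in\mathbb Z_q^n$ put $\sigma_{e,j}=a_{i_1}+\dots+a_{i_j}$. For $y\in\{-1,0,1\}$ we define $\Phi_y(a)\in[0,1]^d$ as follows.

- Site $i$ stores $\iota(a_i)$.
- The home site of $e$ stores $\iota(\sigma_{e,2}),\dots,\iota(\sigma_{e,16})$ and the bit $2\theta(\sigma_{e,16}+yb_e)$.
- All other features are zero.

This uses at most $2+4\cdot31=126$ features per site. The value $y=0$ serves only as a reference in the analysis.

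**The ensemble.** To decode a pair of features, partition $[0,1]^2$ into a $10\times10$ grid. Return the angle of the center of the observed cell, as seen from $(\frac12,\frac12)$ and measured in $\mathbb R/\mathbb Z$. After a perturbation of size at most $1/5$, this center is within Euclidean distance $\sqrt2/4$ of the original point. That point lies on a circle of radius $1/2$, so the decoding error is at most $1/8$ of a turn. Bits are decoded without error by a threshold at $1/2$.

Denote the decoded values by $\hat a_i$, $\hat\sigma_{e,j}$ and $\hat\theta_e\in\{0,\frac12\}$, with $\hat\sigma_{e,1}=\hat a_{i_1}$. Define
$$F_e=\langle\hat\theta_e-\hat\sigma_{e,16}\rangle+\sum_{j=2}^{16}\langle\hat\sigma_{e,j}-\hat\sigma_{e,j-1}-\hat a_{i_j}\rangle,\qquad F_*=\frac1{\|w\|_1}\sum_ew_eF_e.$$

Each of the 16 terms of $F_e$ is bounded by $1/2$, depends on at most six features, and is constant on each of at most $10^6$ grid cells. The indicator of a cell is a signed sum of at most $2^6$ products of at most six threshold indicators. Hence $F_*$ is an ensemble of $O(d)$ trees of depth at most six, with weight at most $C_0=8\cdot20^6$. It is $\rho$-local by Lemma 2(a). We set $F=F_*/C_0$.

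**Invariance under attack.** Let $z\in B(\Phi_y(a),1/5)$. Let $\zeta_i$ and $\zeta_{e,j}$ be the errors of $\hat a_i$ and $\hat\sigma_{e,j}$ relative to $a_i/q$ and $\sigma_{e,j}/q$. They lie in $[-\frac18,\frac18]$. Since $\frac38<\frac12$ and $\frac14+\frac1q+\frac18<\frac12$, no term of $F_e$ wraps around. Thus
$$F_e(z)=\xi(\sigma_{e,16}+yb_e)+\frac{yb_e}q-\zeta_{e,16}+\sum_{j=2}^{16}(\zeta_{e,j}-\zeta_{e,j-1}-\zeta_{i_j}).$$
The errors telescope to $-\sum_{i\in N(e)}\zeta_i$, and by (1) they cancel in the weighted sum over all checks. Therefore, on the entire ball,
$$F_*(z)=\frac yq+W_y(a),\qquad W_y(a)=\frac1{\|w\|_1}\sum_ew_e\,\xi(\sigma_{e,16}+yb_e).\tag{3}$$

**The distribution.** For uniform $a$, the term $W_y(a)$ has mean zero because $\xi$ is odd. Changing $a_i$ changes it by at most $\deg(i)/(4n)$. McDiarmid's inequality and Lemma 2(c) give
$$\Pr\big[|W_y(a)|>1/(2q)\big]\le2\exp\big(-n/(1250q^2)\big).\tag{4}$$
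The exceptional vectors can be removed without changing any small marginal.

**Lemma 4.** *Let $J\ge1$. If the complement of $\Omega\subseteq\mathbb Z_q^n$ has uniform measure less than $(15q)^{-J}$, then $\Omega$ supports a distribution whose marginal on every set of at most $J$ coordinates is uniform.*

Take $J=112K$. Since $n\ge c_1k$ and $q\le52/\epsilon$, a small enough $c$ ensures both that $K\le c_1k/16$ and that the right side of (4) is less than $(15q)^{-J}$. For $y=\pm1$, let $\nu_y$ be the distribution given by Lemma 4 on $\{a:|W_y(a)|\le1/(2q)\}$.

To generate the data, draw $y$ uniformly, draw $a\sim\nu_y$, and set $x=\Phi_y(a)$. By (3), every point of the support satisfies
$$M_{1/5}(F;x,y)\ge\frac1{2qC_0}\ge\frac{\epsilon}{104\,C_0}.$$
This proves the first assertion of Theorem 3.

### 4.3 An Attack on Every Single Tree

Fix a tree of order at most $K$. Each feature used by the encoding belongs either to a site $i$, if it stores part of $\iota(a_i)$, or to a check. Along each path, request this site or check from the procedure of Lemma 3 when the feature first occurs.

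This gives every node $v$ a partial assignment $\delta^v$ which extends those of its ancestors and depends only on the tree. The feature of $\Phi_0(\cdot)$ tested at $v$ depends only on sites assigned by $\delta^v$. We extend $\delta^v$ by zero to the other sites.

Given $x=\Phi_y(a)$, the adversary walks down the tree. At node $v$ it gives the tested feature its value in $\Phi_0(a+y\delta^v)$ and follows the corresponding branch. Repeated tests of a feature receive the same value, since assignments are never revised. Features that are not tested stay unchanged. Call the resulting point $z$.

*The attack is admissible.* Each stored residue changes by at most 16, so its features move by at most $16\pi/q\le\epsilon$. If the bit of a check $e$ is tested, then (2) holds for $e$, and
$$\theta\Big(\sum_{i\in N(e)}(a_i+y\delta^v_i)\Big)=\theta(\sigma_{e,16}+yb_e).$$
Hence no bit changes, and $z\in B(x,\epsilon)$.

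*The leaf is independent of the label.* By induction along the path, the walk ends in a leaf $v$ if and only if $\Phi_0(a+y\delta^v)$ satisfies all conditions on the path to $v$. This event depends on a fixed set of at most $112K$ coordinates of $a$. Under $\nu_y$ these coordinates are uniform, and they remain so after the fixed shift $y\delta^v$. The probability of the event is therefore the same for both labels. This completes the proof of Theorem 3. $\square$

### 4.4 Consequences for Robust Boosting

**Corollary 1.** *For the distribution of Theorem 3, the following hold at radius $\epsilon$.*

*(a) Every tree of order at most $K$ has robust error at least $1/2$.*

*(b) Every ensemble $F'$ of order at most $K$ satisfies $\mathbb E\,\tilde M_\epsilon(F';x,y)\le0$. For every convex nonincreasing loss $L$,*
$$\mathbb E\,L(\tilde M_\epsilon(F';x,y))\ge L(0).$$

*(c) If $F'$ has order at most $l$, where $1\le l\le K$, and $\|F'\|>0$, then for every $\mu>0$,*
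$$\Pr\big[\tilde M_\epsilon(F';x,y)\ge\mu\|F'\|\big]\le\tfrac12+\exp\big(-\lfloor K/l\rfloor\mu^2/2\big).$$

*Proof.* Under the attack on a tree $f$, the value $f(z)$ is independent of the uniform label. So $\Pr[yf(z)>0]\le\frac12$ and $\mathbb E\,yf(z)=0$. The first fact is (a). Summing the second over the trees and applying Jensen's inequality gives (b).

For (c), sample $\lfloor K/l\rfloor$ trees of $F'$ independently, with probabilities proportional to their sup-norms, and rescale each to sup-norm one. Their sum is a single tree of order at most $K$. At a point with $\tilde M_\epsilon\ge\mu\|F'\|$, Hoeffding's inequality shows that this tree is robustly correct except with probability $\exp(-\lfloor K/l\rfloor\mu^2/2)$. Now average over the data and apply (a). $\square$

In a non-amenable family, one fixed $h$ admits $(k,h)$-expanding induced subgraphs for all $k$. Thus $K$ can be made arbitrarily large, and Theorem 1(b) follows. For a family of 3-regular expanders we may take $k=d/2$, which gives $K=\Omega(\epsilon^2d/\log(1/\epsilon))$. For fixed $\epsilon$ this is optimal up to a constant, because any ensemble is a single tree of order at most $d$.

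Corollary 1 also applies when the trees are partitioned into fixed groups that are verified exactly, as in [3], provided the orders in each group sum to at most $K$. Each group then counts as one tree.

## 5 Conclusions and Outlook

For local ensembles on graphs of bounded degree, the worst-case cost of the tree-wise bound is decided by the geometry of the features. On amenable graphs it can be made negligible at the full radius. On all other families, retraining with trees of bounded order improves on the radius given by random rounding by at most a constant factor.

These are worst-case statements about data distributions, and we have not optimized the constants. They do not contradict the tightness observed on benchmarks in [1], where the trees were also not required to be local. Two questions remain open. The first is whether the depth six in Theorem 3 can be lowered. The second is whether the margin $\mu$ can be removed from Corollary 1(c). Without it, we prove only that the zero ensemble minimizes the training objective and that no ensemble of order at most $K$ is certified on the whole support.

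## A Proof of the weighted separator bound

*Proof of Lemma 1.* Put $A=3D/\alpha$, $p=\lceil3/\alpha\rceil$ and $h=\alpha/(3A^p)$. Delete the vertices of weight zero, and give a vertex of weight $\omega$ the level $\lfloor\log_A\omega\rfloor$. We delete in three rounds, each costing at most an $\alpha/3$-fraction of the total weight.

First, delete the lightest residue class of levels modulo $p$. The remaining levels form blocks of $p-1$ consecutive values.

Second, delete the lighter endpoint of every edge between different blocks. The weights at the ends of such an edge differ by a factor of at least $A$, so this costs at most a fraction $D/A$.

Third, treat each block separately. Its remaining vertices do not induce a $(k,h)$-expanding graph, so some nonempty set $S$ of at most $k$ of them has fewer than $h|S|$ neighbors among the others. Delete these neighbors, set $S$ aside, and repeat until the block is exhausted. Weights within a block differ by a factor of at most $A^p$, so each step deletes at most $hA^p=\alpha/3$ times the weight of $S$. Every final component lies in one of the sets $S$. $\square$

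## B Construction of the checks

*Proof of Lemma 2.*

**Sites.** Put $A=126(D+1)$, $\beta=10^{-9}$ and $c_1=\beta/(68A)$. Every component of the expanding subgraph has more than $k\ge126$ vertices. We partition it into connected parts of size between 126 and $A$. To do so, repeatedly cut a minimal rooted subtree with at least 126 vertices from a spanning tree, and attach the final remainder to an adjacent part. Choose 126 features in each part as a site.

Contracting the parts gives a multigraph on $n$ vertices with degree at most $D'=DA$. It is $(k',h)$-expanding for $k'=k/A$. In particular $n>k'\ge c_1k$.

**A local walk that leaves small sets.** We follow the spectral profile argument of [19]. Let $\mathcal L$ be the Laplacian of the multigraph and let $P_0=I-\mathcal L/(2D')$. This is a symmetric stochastic matrix with spectrum in $[0,1]$. If $g\ge0$ is supported on at most $k'$ sites, then expansion of its level sets and the Cauchy–Schwarz inequality give
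$$h\|g\|_2^2\le\sum_{\text{edges }uv}|g_u^2-g_v^2|\le\sqrt{g^\top\mathcal Lg}\,\sqrt{2D'}\,\|g\|_2.$$

For $f\ge0$, apply this to $g=(f-\|f\|_1/k')_+$. We have $f^\top\mathcal Lf\ge g^\top\mathcal Lg$ and $\|g\|_2^2\ge\|f\|_2^2-2\|f\|_1^2/k'$. With $\kappa=h^2/(2D')^2$ it follows that
$$\|P_0f\|_2^2\le f^\top P_0f\le(1-\kappa)\|f\|_2^2+2\kappa\|f\|_1^2/k'.$$
Choose $\tau$ with $(1-\kappa)^\tau\le\beta/2$ and put $P=P_0^{2\tau}$. Iterating from the indicator of a set $U$ gives
$$\sum_{u\in U}P(u,U)=\|P_0^\tau\mathbf 1_U\|_2^2\le\frac\beta2|U|+\frac{2|U|^2}{k'}\le\beta|U|\qquad\text{if }|U|\le\frac{\beta k'}4=17c_1k.\tag{5}$$

**Random checks.** Create four checks at every site $u$. Give each check 16 slots, filled independently with sites drawn from $P(u,\cdot)$. Property (a) then holds with $\rho=(2\tau+1)A$.

Two checks are adjacent if their slots share a value. Call a connected set of $s\le c_1k$ checks *bad* if its slots contain at most $14s+1$ distinct values. We bound the probability that a fixed check $e$ lies in a bad set of size $s$.

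Such a set has a spanning tree rooted at $e$, in which one slot of each child equals one slot of its parent. There are at most $4^s$ ordered tree shapes and at most $256^s$ ways to specify these pairs of slots. Fix one choice, and consider the following process, which visits parents before children.

- Fill the 16 slots of $e$ at random.
- If the specified slot of a parent has value $v$, choose the child to be the check $e'$ with probability $P(\operatorname{home}(e'),v)/4$. These probabilities sum to one because $P$ is symmetric.
- Put $v$ in the specified slot of the child, and fill its other 15 slots at random.

Say that a randomly filled slot *collides* if its value has appeared before. There are $15s+1$ such slots, so a set of distinct checks produced by the process is bad exactly when there are at least $s$ collisions. Summing over the identities of the checks and over all slot values, the expected number of bad configurations of the fixed type is
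$$4^{s-1}\Pr[\text{the checks are distinct and }X\ge s],$$
where $X$ is the number of collisions in the process.

Let $\Lambda$ be the sum, over the randomly filled slots, of the collision probabilities conditioned on the past. Let $U$ consist of all home sites and slot values at the end of the process, so that $|U|\le17s$. If the checks are distinct, each site is home to at most four of them, and (5) gives
$$\Lambda\le16\cdot4\sum_{u\in U}P(u,U)\le1088\,\beta s.$$
For every $\lambda\ge1$, successive conditioning shows that $\mathbb E[\lambda^X\exp(-(\lambda-1)\Lambda)]\le1$. Taking $\lambda=1/(1088\beta)$ bounds the probability above by $(3\cdot1088\beta)^s$. Hence $e$ lies in some bad set with probability at most
$$\sum_{s\ge1}(4096\cdot3\cdot1088\,\beta)^s<0.02.$$

**Deletion.** Delete all checks that lie in bad sets. By Markov's inequality, more than $n$ are deleted with probability less than $0.08$. The number of slots containing a given site is a sum of independent indicators with mean 64, so its second moment is at most 4160. Thus (c) fails with probability at most $0.416$.

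Some outcome therefore retains at least $3n$ checks and satisfies (c). Each retained check has 16 distinct values, since otherwise it would be a bad singleton. Property (b) follows by splitting $S$ into its connected components. $\square$

## C Solving the requested checks

*Proof of Lemma 3.* Put $s_0=c_1k$. We maintain the set $Z$ of assigned sites and a set $T$ of solved checks with $N(T)\subseteq Z$. After $j$ requests, the following will hold.

1. $|Z|\le12|T|+16j$ and $|T|\le8j$.
2. Every nonempty set $S$ of at most $s_0/2$ checks outside $T$ satisfies $|N(S)\setminus Z|>12|S|$.

Both statements hold initially by Lemma 2(b). The first gives $|Z|\le112K$.

**Choosing the checks to solve.** At request $j$, let $V$ consist of the requested site, or let $V=N(e)$ if a check $e$ is requested. Among the sets $S$ of at most $s_0/2$ checks outside $T$, choose a largest one with
$$|N(S)\setminus(Z\cup V)|\le12|S|.$$
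The empty set is allowed. Put $T'=T\cup S$ and $Z'=Z\cup V\cup N(S)$. Then $|Z'|\le12|T'|+16j$. Since $|T'|\le8K+s_0/2\le s_0$, Lemma 2(b) gives $14|T'|\le|Z'|$, and hence $|T'|\le8j$.

Suppose that a set $S'$ violates the second statement for $(T',Z')$. Then $|T'\cup S'|\le s_0$, and so
$$14|T'\cup S'|\le|Z'\cup N(S')|\le12|T'\cup S'|+16j.$$
It follows that $|S\cup S'|\le8j\le s_0/2$. Then $S\cup S'$ was a larger admissible choice than $S$, a contradiction. So both statements are preserved. A requested check belongs to $T'$, because otherwise it would violate the second statement on its own.

**Assigning values.** Let $S'\subseteq S$ be nonempty. By the second statement before the update, the number of sites outside $Z$ that occur in exactly one check of $S'$ is at least
$$2|N(S')\setminus Z|-16|S'|>8|S'|.$$
Thus some check of $S'$ contains at least nine such sites. Starting from $S$, remove such checks one at a time, and then process them in the reverse order.

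When a check $e$ is processed, at least nine of its sites are unassigned and at most seven are assigned. The difference between $b_e$ and the sum of the assigned values is an integer of absolute value at most eight. So the unassigned sites can be given values in $\{-1,0,1\}$ that satisfy (2). Finally, assign zero to any site of $V$ that is still unassigned. $\square$

## D Proof of the existence of uniform marginals

*Proof of Lemma 4.* We use the following consequence of hypercontractivity [21, Theorem 10.23]. If $g:\mathbb Z_q^n\to\mathbb R$ is nonconstant and is a sum of functions of at most $J$ coordinates each, then $\Pr[g>\mathbb Eg]\ge(15q)^{-J}$ under the uniform measure.

Map each $a$ to the vector of indicators of all assignments to at most $J$ coordinates. If the required distribution does not exist, then the uniform mean of this vector lies outside the convex hull of the image of $\Omega$. A separating hyperplane gives a sum $g$ of functions of at most $J$ coordinates with $g<\mathbb Eg$ on $\Omega$. Since $\Omega$ is nonempty, $g$ is nonconstant. The complement of $\Omega$ contains $\{g>\mathbb Eg\}$ and so has measure at least $(15q)^{-J}$, a contradiction. $\square$
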